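\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}

\title{Exact Inference under the Weak Null in Multi-Arm and Sampled Experiments with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose two treatments with a binary outcome are compared on disjoint random subsets of a finite population, as in a multi-arm trial or an experiment on a simple random sample. The target is the average effect $\tau$ over the whole population. We show that such an experiment has exactly the law of an ordinary two-arm experiment on a random set of potential outcomes, whose average effect is zero whenever $\tau=0$. Hence every test of the observed $2\times2$ table that is finite-sample valid for Neyman's weak null with two arms stays valid with more arms and under sampling. Fisher's exact test is valid in all these experiments: at one-sided levels up to $1/2$ if the compared arms have equal size, and at one-sided levels up to $0.025$ for arbitrary sizes. Holm's procedure applied to doubled pairwise Fisher $p$-values therefore controls the familywise error for the weak nulls at level $0.05$. We also construct finite-sample confidence sets for $\tau$, and show by example that the reduction fails for nonbinary outcomes and that the exact conditional bound for the odds ratio can undercover.
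\end{abstract}

\section{Introduction}

Neyman's model of a randomized experiment \cite{neyman} was written for several treatments, each applied to part of a fixed population. When two of them are compared, many units belong to neither arm. The same happens when an experiment is run on a random sample, or when outcomes are missing completely at random.

Let the population have $N$ units, with fixed potential outcomes $Y_i(1),Y_i(0)\in\{0,1\}$ under the two treatments, and let $\tau=N^{-1}\sum_{i=1}^N(Y_i(1)-Y_i(0))$. The usual analysis is Fisher's exact test. Its classical justification requires the sharp null $Y_i(1)=Y_i(0)$ for all $i$, whereas the hypotheses of interest are usually the weak nulls
\[
H_{0N}:\tau=0,\qquad H_{\le0N}:\tau\le0 .
\]

Variance comparisons and large-sample theory suggest that the test is conservative under these nulls \cite{copas,robins,dingdasgupta,wuding}. Finite-sample guarantees have mostly come from other procedures, which maximize over compatible potential outcomes \cite{chiba,rigdon,acl} or use concentration inequalities \cite{freidling}. Permutation tests are also known to be valid when every individual effect is nonpositive \cite{caughey}, and for independent samples under stochastic dominance \cite{bck}.

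The closest work is that of Sudijono, Dobriban and Tchetgen Tchetgen \cite{sdt}. They treat two arms that together contain all $N$ units. They prove that Fisher's exact test is valid for the weak null when the arms have equal size, and that twice its $p$-value is valid otherwise. These results cannot be applied conditionally on the units in two arms of a larger experiment, because the average effect among those units is generally nonzero when $\tau=0$.

This note gives finite-sample inference for the larger experiments. Theorem \ref{thm:reduction} is an exact reduction to the two-arm case, for every value of $\tau$ and every procedure based on the observed table. Theorem \ref{thm:fisher} establishes the validity of Fisher's exact test. Multi-arm trials often enlarge the shared control arm, so the theorem allows arbitrary arm sizes, with no factor of two, at one-sided levels up to $0.025$. Theorem \ref{thm:ci} gives confidence sets for $\tau$.

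\section{Main Results}

The \emph{type} of unit $i$ is $(Y_i(1),Y_i(0))$. In the \emph{$(n_1,n_0)$ design}, disjoint treated and control groups of sizes $n_1,n_0\ge1$ are drawn uniformly at random from the population, where $n=n_1+n_0\le N$. The case $N=n$ is the two-arm completely randomized experiment (CRE). Any two arms of an exchangeable multi-arm design follow the $(n_1,n_0)$ design, conditionally on their sizes.

The \emph{observed table} $x=(a,b,c,d)$ counts treated ones, treated zeros, control ones and control zeros. Fisher's one-sided $p$-value is
\[
p^+(a,b,c,d)=\sum_{i\ge a}\binom{a+b}{i}\binom{c+d}{a+c-i}\Big/\binom{a+b+c+d}{a+c}.
\]
Let $p^-$ be the lower-tail version, and let $p^\pm=\min\{1,2p^+,2p^-\}$. A $p$-value is \emph{valid at level $\alpha$} for a null if $\Prob(p\le\alpha)\le\alpha$ for every population in that null.

\paragraph{Reduction to Two Arms.}

\begin{theorem}\label{thm:reduction}
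Draw a simple random sample of $n$ units from a population of $N$ units with binary potential outcomes, and assign them to two arms by an exchangeable design. The observed table has the same law as when that design is applied to an independent random population of $n$ units with binary potential outcomes and average effect
\[
\tau^*=\operatorname{sign}(\tau)\,J/n .
\]
Here $J$ is hypergeometric: it counts the successes in $n$ draws from $N$ items, of which $N|\tau|$ are successes.

In particular, a test based on the observed table that has level $\alpha$ for $H_{0N}$, or for $H_{\le0N}$, when $N=n$ has level $\alpha$ for the same null for every $N\ge n$.
\end{theorem}

The true average effect in the sample fluctuates on the scale $n^{-1/2}$ when many units are helped and many are harmed. The theorem says that the data cannot reveal this fluctuation, apart from the portion forced by $\tau$ itself.

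For example, suppose units are assigned independently and identically to several arms, and two of the arms have equal probability. The centered Horvitz--Thompson test of \cite[Theorem 2]{sdt}, computed on these two arms, is then valid for the weak null over all $N$ units, at the levels given there.

\paragraph{Fisher's Exact Test.}

\begin{theorem}\label{thm:fisher}
In the $(n_1,n_0)$ design with binary outcomes and any $N\ge n$, the $p$-value $p^+$ is valid for $H_{\le0N}$ at level $\alpha$ in each of the following cases:
\begin{enumerate}
\item[(a)] $n_1=n_0$ and $0<\alpha\le1/2$;
\item[(b)] $n_1,n_0$ are arbitrary and $0<\alpha\le1/40$.
\end{enumerate}
Consequently $p^\pm$ is valid for $H_{0N}$ at every level if $n_1=n_0$, and at every level up to $0.05$ in general. For all arm sizes and all $\alpha$, $\Prob(p^+\le\alpha)\le2\alpha$ under $H_{\le0N}$.
\end{theorem}

Part (a) and the last sentence combine Theorem \ref{thm:reduction} with the results of \cite{sdt}. Part (b) needs a different argument. The balanced proof in \cite{sdt} shows validity conditional on the number of events, and this is false for unequal arms (Example \ref{ex:conditional}). We instead write the excess rejection probability as an expectation over a population with two fewer units, and determine its sign by repeating that step once.

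Holm's procedure \cite{holm} at level $\alpha$ uses each $p$-value only at levels up to $\alpha$. This gives the following consequence.

\begin{corollary}
Consider an exchangeable design with binary outcomes and any number of arms of any sizes, run on a finite population or on a simple random sample from it. For $\alpha\le0.05$, Holm's procedure applied to any prespecified family of pairwise $p$-values $p^\pm$ strongly controls the familywise error for the corresponding weak nulls at level $\alpha$.
\end{corollary}

Tocher's test \cite{tocher} randomizes Fisher's test so that its conditional size under the sharp null is exactly $\alpha$. It is uniformly most powerful unbiased for two independent binomials. The proof of part (b) also covers this test, unless the allocation is extreme.

\begin{corollary}\label{cor:tocher}
In the setting of Theorem \ref{thm:fisher}, Tocher's one-sided test has level $\alpha$ for $H_{\le0N}$ if $\alpha\le1/40$ and $\min(n_1,n_0)\ge\alpha n$.
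\end{corollary}

\paragraph{Confidence Sets.}

Since $N$ is arbitrary, a nonzero null value can be tested by enlarging the population. For an integer $j\in[-N,N]$, list $N+|j|$ positions and let the first $n$ stand for the observations. Select $|j|$ positions uniformly at random. If $j>0$, overwrite each selected treated outcome by $0$ and each selected control outcome by $1$. If $j<0$, do the opposite. Let $p_j^\pm$ be the two-sided $p$-value of the resulting table.

\begin{theorem}\label{thm:ci}
Consider the $(n_1,n_0)$ design with binary outcomes and any $N\ge n$.
\begin{enumerate}
\item[(a)] If $n_1=n_0$ or $\alpha\le0.05$, the randomized set $\{j/N:p_j^\pm>\alpha\}$ contains $\tau$ with probability at least $1-\alpha$.
\item[(b)] Let $I$ be a confidence set based on the observed table, with coverage at least $1-\alpha$ in the two-arm CRE. For $\gamma>0$, the set $\{t:\operatorname{dist}(t,I)\le\sqrt{|t|/(n\gamma)}\}$ contains $\tau$ with probability at least $1-\alpha-\gamma$.
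\end{enumerate}
\end{theorem}

Part (b) uses no auxiliary randomization and applies to the exact intervals of \cite{rigdon,acl}. When $I$ lies within $O(n^{-1/2})$ of zero and $\gamma$ is fixed, it is widened by only $O(n^{-3/4})$.

\section{Examples}

The following calculations mark the limits of these results.

\begin{example}[Conditional validity fails]\label{ex:conditional}
Take $100$ units of type $(1,0)$ and $100$ of type $(0,1)$, with $n_1=6$ and $n_0=194$. If $106$ events are observed, all treated units are ones. Then $p^+=\binom{106}{6}/\binom{200}{6}<0.53^6<1/40$. Given this number of events, the test always rejects.
\end{example}

\begin{example}[The reduction needs binary outcomes]
Let $n_1=n_0=1$, and reject when the treated outcome exceeds the control outcome. For $N=2$ the two possible differences average to $\tau$, so the test has level $1/2$ for any real outcomes. For $N=3$ with $Y(1)=(\frac13,\frac13,\frac13)$ and $Y(0)=(0,0,1)$, it rejects with probability $2/3$.
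\end{example}

\begin{example}[Tocher's test at extreme allocations]
Let $N=n$, $n_1=1$ and $2/n\le\alpha<1$. Take one unit of type $(1,0)$, one of type $(0,1)$, and the rest of type $(0,0)$. According to which of these types is treated, the test accepts with probability $0$, $1-\alpha$ or $(1-\alpha)n/(n-1)$. Its rejection probability is therefore $\alpha+(1-\alpha)/\{n(n-1)\}$.
\end{example}

\begin{example}[Odds ratios]\label{ex:cornfield}
Cornfield's bound \cite{cornfield} inverts the noncentral version of Fisher's test. Let $N=n$, with one unit of type $(1,1)$, one of type $(0,0)$, and the rest of type $(0,1)$. The causal odds ratio is $\theta=(n-1)^{-2}$. The table $(1,n_1-1,n_0-1,1)$ has probability $n_1n_0/\{n(n-1)\}$. Its upper-tail $p$-value at $\theta$ is $1-1/\sum_i\binom{n_1}{i}\binom{n_0}{i}\theta^i$. As $n\to\infty$ with $n_1/n\to0.026$, these tend to $0.0253\ldots$ and $0.0248\ldots$. So the one-sided $97.5\%$ bound undercovers.
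\end{example}

\section{Discussion}

For binary outcomes and exchangeable designs, further arms and random sampling add no difficulty to testing the weak null. In particular, the doubled Fisher $p$-value at level $0.05$ needs no correction for effect heterogeneity.

Three questions remain. For unequal arms and one-sided levels above $1/40$ we have only the bound $2\alpha$. We have not treated two-sided $p$-values that order tables by their probability. Finally, Example \ref{ex:cornfield} concerns one tail, and leaves open whether Cornfield's two-sided interval always attains its nominal coverage.

\appendix
\section{Proofs}

\subsection{Proofs for the Reduction and the Confidence Sets}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
As in \cite{sdt}, match units of type $(1,0)$ with units of type $(0,1)$ until one type runs out. Exactly $N|\tau|$ units with nonzero effect stay unmatched, each with effect $\operatorname{sign}(\tau)$. Let $J$ be the number of these in the sample.

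Condition on which units outside the pairs are sampled, and on how many members of each pair are sampled. Call a pair \emph{split} if that number is one. The sampled members of the split pairs are independently of type $(1,0)$ or $(0,1)$ with equal probability. Whatever arms they receive, their observed outcomes are therefore independent fair coins.

Replace each of these members by a unit of type $(1,1)$ or $(0,0)$, chosen by an independent fair coin. The observed outcomes of the new units are also independent fair coins, so the law of the observed table is unchanged. In the new sample the split pairs have no effect, and the effects within complete pairs cancel. The total effect is thus $\operatorname{sign}(\tau)J$.

For the last claim, condition on the new sample. It satisfies $\tau^*=0$ if $\tau=0$, and $\tau^*\le0$ if $\tau\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
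For (a), let $j=N\tau$. Add $|j|$ artificial units to the population, of type $(0,1)$ if $j>0$ and $(1,0)$ if $j<0$. The enlarged population has average effect zero. Generate its $(n_1,n_0)$ design from the first $n$ positions of a uniform ordering. The artificial units occupy a uniform set of $|j|$ positions, and the remaining positions hold real units in uniform order. The overwritten table therefore has the law of this design, and Theorem \ref{thm:fisher} applies.

For (b), Theorem \ref{thm:reduction} gives a coupling with $\Prob(\tau^*\in I)\ge1-\alpha$. Since $\tau^*$ has mean $\tau$ and variance at most $|\tau|/n$, Chebyshev's inequality completes the proof.
\end{proof}

For $N=n$ and $\tau\le0$, Theorem 1 of \cite{sdt} states that $\Prob(p^+\le\alpha)\le\alpha$ when $n_1=n_0$ and $\alpha\le1/2$. Theorem 4 of \cite{sdt} states that $\Prob(p^+\le\alpha)\le2\alpha$ in general. Theorem \ref{thm:reduction} extends both to all $N$. The claims about $p^\pm$ follow by exchanging the arms and taking a union bound. It remains to prove Theorem \ref{thm:fisher}(b) and Corollary \ref{cor:tocher}.

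\subsection{A Criterion for Validity}

Let $\cX_r$ be the set of tables with row sums $n_1-r$ and $n_0-r$. A table $x=(a,b,c,d)$ has \emph{upper neighbors}
\[
x_a=(a+1,b-1,c,d),\qquad x_d=(a,b,c-1,d+1),
\]
and \emph{lower neighbors} $x_b=(a-1,b+1,c,d)$ and $x_c=(a,b,c+1,d-1)$, whenever the entries are nonnegative. We write $F_a$ for $F(x_a)$, and so on. A function is \emph{increasing} if it never decreases on passing to an upper neighbor. Define
\begin{align*}
(\cA F)(x)&=ad\,F(a-1,b,c,d-1)-bc\,F(a,b-1,c-1,d),\\
\partial F&=b(F_a-F)+a(F-F_b)+c(F_d-F)+d(F-F_c),
\end{align*}
omitting terms with coefficient zero. Thus $\cA$ maps functions on $\cX_{r+1}$ to functions on $\cX_r$. It is a Stein operator for the hypergeometric law, in the sense of \cite{stein}. Our use of it resembles the leave-one-out certificates of Zhu and Duchi \cite{zhuduchi}. The difference is that $\E\cA F$ can have either sign under the weak null.

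\begin{proposition}\label{prop:criterion}
Suppose $G:\cX_1\to\mathbb R$ and $H:\cX_2\to\mathbb R$ satisfy $\partial G+\cA H\ge0$ and $\partial H\ge0$ pointwise. Then $\E\cA G\le0$ in the $(n_1,n_0)$ design on any population with $\tau=0$.
\end{proposition}

\begin{proof}
Let there be $k$ units of each of the types $(1,0)$ and $(0,1)$. The quantity $\cA G$ is the sum, over treated $i$ and control $j$, of $Y_i(1)-Y_j(0)$ times the value of $G$ on the other observations. Let $\bar G_i$ and $\bar G_{ij}$ be the means of $G$ in the $(n_1-1,n_0-1)$ design after removing the indicated units from the population. We have $\bar G_{ij}=\bar G_{ji}$ and $\sum_{j\ne i}\bar G_{ij}=(N-1)\bar G_i$. Hence
\[
\E\cA G=\frac{n_1n_0}{N(N-1)}\sum_{i\ne j}(Y_i(1)-Y_j(0))\bar G_{ij}=\frac{n_1n_0}{N}\sum_i(Y_i(1)-Y_i(0))\bar G_i .
\]
This vanishes if $k=0$. Otherwise take $i$ of type $(1,0)$ and $j$ of type $(0,1)$. Let $\E'$ refer to the $(n_1-1,n_0-1)$ design on the population without both.

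The populations defining $\bar G_j$ and $\bar G_i$ differ in one unit, which has type $(1,0)$ in the first and $(0,1)$ in the second. That unit fills each given sample position with probability $1/(N-1)$. Given this, the other positions have the same joint law as under $\E'$. Summing over positions gives $\bar G_j-\bar G_i=\E'\partial G/(N-1)$, so
\[
\E\cA G=-\frac{k\,n_1n_0}{N(N-1)}\,\E'\partial G .
\]
The smaller population again has average effect zero. The same identity and $\partial H\ge0$ give $\E'\cA H\le0$; if $\cX_2$ is empty, then $\cA H=0$. Therefore $\E'\partial G\ge0$.
\end{proof}

\subsection{Hypergeometric Tails}

For $x=(a,b,c,d)\in\cX_1$, put $(A,B,C,D)=(a+1,b+1,c+1,d+1)$. Let $O=A+C$, $Z=B+D$ and $S=O+Z=n+2$. Define
\[
s=\frac{AD-BC}{S},\quad q=\frac{C+D}{S},\quad \varrho=\frac{bc}{AD},\quad \vartheta=\frac{(A-s)(D-s)}{AD},\quad \kappa=\frac{s(S-1)}{AD},\quad X=(s+1)\kappa .
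\]
Here $s$ is an observed-minus-expected count, and $X$ behaves like a squared $z$-score. Expanding gives
\begin{gather}
(A-s,\,B+s,\,C+s,\,D-s)=\big((1-q)O,\,(1-q)Z,\,qO,\,qZ\big),\label{eq:expected}\\
S(s-i)=(A-i)(D-i)-(B+i)(C+i),\qquad X+\vartheta=1+s(1-\varrho).\label{eq:algebra}
\end{gather}
In particular $\vartheta>0$, and $s<1$ when $ad=0$. Also $s_a=s+q$.

Let $P=p^+(A,b,c,D)$, and let $w$ be the hypergeometric probability of the table $(A,b,c,D)$. Put
\begin{equation}\label{eq:h}
h=\frac{AD\,w}{S-1}=\frac{\Gamma(O)\Gamma(Z)\Gamma(A+B)\Gamma(C+D)}{\Gamma(S)\Gamma(A)\Gamma(B)\Gamma(C)\Gamma(D)},\qquad u=\frac Ph,\qquad v=\frac{1-P}h .
\end{equation}
The map $(a,b,c,d)\mapsto(d,c,b,a)$ preserves $P,h,s,X$. It exchanges $O$ with $Z$ and $q$ with $1-q$. We refer to it as \emph{symmetry}.

If $bc>0$, the superscript $+$ denotes evaluation at $(a+1,b-1,c-1,d+1)$. Then $s^+=s+1$, $h^+=\varrho h$ and $P^+=P-w$. If $bc=0$, then $P=w$.

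For the neighbors we have the following recurrences and their symmetric versions (compare \cite{cook}):
\begin{equation}\label{eq:neighbors}
h_a=\frac{bO\,h}{A(Z-1)},\quad P_a=P-\frac{(S-1)h}{A(Z-1)},\quad h_b=\frac{aZ\,h}{B(O-1)},\quad P_b=P+\frac{(S-1)h}{B(O-1)} .
\end{equation}
The formulas for $h$ follow from \eqref{eq:h}. For $P_a$, draw units without replacement. At least $A+1$ of the first $O$ are treated exactly when at least $A$ of the first $O-1$ are, unless exactly $A$ are and the next is a control. Thus $P_a=P-wD/(b+D)$. Applying this at $x_b$ gives $P_b$.

In particular, $p^+$ is a decreasing function. When a neighbor does not exist, we define its $P$ by \eqref{eq:neighbors}. This gives $P_a=0$ if $b=0$, and $P_b=1$ if $a=0$.

\begin{lemma}\label{lem:mills}
The function $v$ is increasing, and $v=(S-1)/(BC)$ if $ad=0$. On $\{s\ge0\}$, the function $su$ is increasing, $\kappa\le su\le1$, and
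\begin{equation}\label{eq:gordon}
P\ge\frac{(s+1)w}{X+\vartheta}.
\end{equation}
\end{lemma}

\begin{proof}
The claims about $v$ follow from
\[
v=\frac{S-1}{BC}\sum_{j\ge0}\prod_{i=1}^j\frac{(A-i)_+(D-i)_+}{(B+i)(C+i)} .
\]
Comparison with a geometric series gives $w\le P\le w/(1-\varrho)$, and hence $\kappa\le su\le1$.

Inequality \eqref{eq:gordon} is a discrete form of Gordon's bound \cite{gordon}. Its right side is $Q=(s+1)h/\{s(s+1)+\nu\}$, where $\nu=(A-s)(D-s)/(S-1)$ satisfies $\nu^+=\nu$. If $bc=0$, then $Q=w=P$. Otherwise \eqref{eq:algebra} gives $Q-w=sh^+/\{s(s+1)+\nu\}\le Q^+$. Induction on $\min(b,c)$ proves $Q\le P$.

By \eqref{eq:gordon}, $w\le P\{1-s\varrho/(s+1)\}$. Substituting in \eqref{eq:neighbors} and using \eqref{eq:expected},
\[
\frac{u_a}{u}\ge\frac{A+cs/(s+1)}{O}=1-\frac q{s+1}\ge\frac s{s+q}.
\]
So $s_au_a\ge su$. Symmetry handles $x_d$.
\end{proof}

The next lemma is the source of the restriction to levels at most $1/40$. It is proved in Section \ref{sec:numerical}. Call $x$ \emph{exceptional} if $B=C=1$ and $\{A,D\}=\{2,8\}$. An exceptional table has $P=1/45$, $s=5/4$ and $X=495/256$.

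\begin{lemma}\label{lem:tail}
If $ad>0$, $P\le1/40$ and $x$ is not exceptional, then $s>5/4$ and $X\ge2$.
\end{lemma}

\subsection{Proofs for Unequal Arms}

Fix $\alpha\le1/40$ and let $\psi(t)=\min(t,\alpha)-\alpha t$. On $\cX_1$, define
\[
g=\frac{\psi(P)}h=\min\{\alpha v,(1-\alpha)u\},\qquad m=\alpha+sg,\qquad \omega=\frac1O+\frac1Z,\qquad G^\circ=\frac g{S-1}.
\]
A minimum of the same form appears in \cite{zhuduchi}. Let $G=G^\circ$ if $ad>0$, and $G=\alpha/(BC)$ if $ad=0$. By Lemma \ref{lem:mills}, $G\ge G^\circ$, with equality when $P\ge\alpha$.

Identify $(a-1,b,c,d-1)\in\cX_2$ with the table $x\in\cX_1$, which has $ad>0$. Set
\[
H=\eta\,m,\qquad \eta=\frac{\omega\,(s-1)_+}{ad}.
\]

\begin{proof}[Proof of Theorem \ref{thm:fisher}(b) and Corollary \ref{cor:tocher}]
Changing a unit from type $(0,1)$ to type $(1,1)$ can only lower $p^+$, and can only raise the rejection probability of Tocher's test. So we may assume $\tau=0$.

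At a table $(A,b,c,D)\in\cX_0$,
\[
\cA G\ge\cA G^\circ=\frac{\psi(P)-\psi(P-w)}{w}\ge\mathbf 1\{P\le\alpha\}-\alpha .
\]
At the other tables of $\cX_0$ we have $p^+=1$ and $\cA G\in\{0,-\alpha\}$. Therefore $\Prob(p^+\le\alpha)-\alpha\le\E\cA G$. This is nonpositive by Proposition \ref{prop:criterion} and Lemmas \ref{lem:H} and \ref{lem:main} below.

If $ad=0$, then $P\ge\min(n_1,n_0)/n$. Under the assumption of the corollary, it follows that $G=G^\circ$. Then $\alpha+\cA G$ is exactly the probability with which Tocher's test rejects at each table.
\end{proof}

\begin{lemma}\label{lem:H}
$\partial H\ge0$ on $\cX_2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mills}, $m$ is positive and increasing on $\{s\ge0\}$. Where $\eta=0$, $H$ also vanishes at the lower neighbors, so $\partial H\ge0$. Where $\eta>0$ we have $\partial H\ge m\,\partial\eta$, so it suffices to prove $\partial\eta\ge0$ there.

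Put $\beta=b+2$ and $\gamma=c+2$, so that $O=a+\gamma$ and $Z=d+\beta$. By \eqref{eq:algebra}, $\eta=\zeta/(OZ)$, where $\zeta=(1-\beta\gamma/(ad))_+$ is increasing. By symmetry assume $\Delta=Z-O\ge0$, so that $\eta_d\ge\eta$. Let
\[
\delta=\frac{\Delta-1}{(O+1)(Z-1)},\qquad \delta'=\frac{\Delta+1}{(O-1)(Z+1)} .
\]
On $\cX_2$ the coefficients of $\partial$ are $b,a-1,c,d-1$. Hence
\begin{equation}\label{eq:eta}
OZ\,\partial\eta\ge(d-1)\{\zeta-(1-\delta)\zeta_c\}-\zeta\{b\delta+(a-1)\delta'\}.
\end{equation}
Since $\zeta>0$, we have $\beta<ad/2$ and thus $Z<dO/2$. In particular $d\ge3$.

Suppose $\zeta_c=0$. We have $(a-1)\delta'\le1$ and $b\delta\le(\beta/O)(1-O/Z)\le d/2-1$. So the right side of \eqref{eq:eta} is nonnegative.

Suppose $\zeta_c>0$. Then $(d-1)(\zeta-\zeta_c)\ge\beta/a\ge\beta/O$, so the right side of \eqref{eq:eta} is at least
\[
\zeta\{(d-1-b)\delta-(a-1)\delta'\}+(1-\delta)\beta/O .
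\]
This is affine in $\zeta$ and positive at $\zeta=0$, so it suffices to take $\zeta=1$. Multiply by $(O+1)(Z-1)$ and use $a-1\le O-3$. The result is at least
\[
(Z+1-2\beta)(\Delta-1)+\beta Z-(\Delta+1)(O-1).
\]
This is affine in $\beta\in[2,Z]$. Its endpoint values $\Delta^2-\Delta+4$ and $O^2+3\Delta$ are positive.
\end{proof}

\begin{lemma}\label{lem:main}
$\partial G+\cA H\ge0$ on $\cX_1$.
\end{lemma}

\begin{proof}
Let $\phi_a,\phi_b,\phi_c,\phi_d,\phi_0\in[0,1]$ be the slopes of the chords of $t\mapsto\min(t,\alpha)$ from $P$ to $P_a,P_b,P_c,P_d,P-w$, respectively. By \eqref{eq:neighbors},
\[
bG_a^\circ=\frac{A(Z-1)G^\circ-(\phi_a-\alpha)}{O},\qquad aG^\circ_b=\frac{B(O-1)G^\circ+(\phi_b-\alpha)}{Z}.
\]
These also hold for missing neighbors, because $\psi(0)=\psi(1)=0$. Combining them with their symmetric versions gives
\[
\partial G^\circ=\omega(2m-\Phi),\qquad \Phi=\frac ZS(\phi_a+\phi_c)+\frac OS(\phi_b+\phi_d)\le2 .
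\]
Next, $\cA H=\omega\{(s-1)_+m-\varrho\,s_+m^+\}$. For $s\ge0$, substitute $h^+=\varrho h$ and $P^+=P-w$, and use \eqref{eq:algebra}. This gives $\varrho s\,m^+=(s+1)m-X\phi_0-\alpha\vartheta$. Therefore
\begin{equation}\label{eq:key}
\frac{\partial G^\circ+\cA H}{\omega}=X\phi_0+\alpha\vartheta+(1-s)_+m-\Phi\qquad(s\ge0).
\end{equation}
We will also use the following consequence of Lemma \ref{lem:mills}:
\begin{equation}\label{eq:edge}
\text{if $ad=0$ and $P\le\alpha$, then }\ \alpha\ge\frac{BC}{AD+BC}\ \text{ and so }\ AD\ge39BC .
\end{equation}

\emph{Case 1: $P>\alpha$ at $x$ and at its upper neighbors.} Then $G=\alpha v/(S-1)$ at $x$ and all its neighbors, so $\partial G\ge0$. If $s\le0$ or $bc=0$, then $\cA H\ge0$. Otherwise $\Phi=0$, and \eqref{eq:key} applies.

\emph{Case 2: $P>\alpha$, but some upper neighbor has $P\le\alpha$.} By symmetry let this neighbor be $x_a$. If both qualify, choose the labels so that $q\le1/2$. Here $\partial G\ge\partial G^\circ$, $\phi_b=\phi_c=0$, and $\phi_a,\phi_d\le\phi_0\le\alpha/P$. Put $L=\kappa\max(2,s+1)$ and $f=Z/S$. We claim that
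\begin{equation}\label{eq:claim}
L\ge1,\quad\text{or}\quad \phi_d=0\ \text{ and }\ L\ge f .
\end{equation}
The claim implies $s>0$ and $L\phi_0\ge\Phi$. Moreover $m=(\alpha/P)\{P+(1-P)su\}\ge\kappa\phi_0$. So \eqref{eq:key} is at least $L\phi_0-\Phi\ge0$.

To prove \eqref{eq:claim}, first suppose that $d=0$ or that $x_a$ is exceptional. Then $(A+1)D\ge16\,bC$, by \eqref{eq:edge} in the first case. It follows that $AD\ge4BC$, so $\kappa\ge\frac34\cdot\frac34$ and $L\ge1$.

Otherwise Lemma \ref{lem:tail} applies at $x_a$. It gives $s+q>5/4$ and, since $D=s+qZ$,
\begin{equation}\label{eq:nb}
(s+q)(s+q+1)\ge\frac{2(A+1)D}{S-1}\ge\frac{2s}{\kappa}+2qf .
\end{equation}
There are three possibilities.
\begin{itemize}
\item If $q\le1/2$, then $s>3/4$. So $2s/\kappa\le(s+\frac12)(s+\frac32)\le2s\max(2,s+1)$, and $L\ge1$.
\item If $c=0$, then $D/(S-1)\le q$ and $Aq=1+s-q$. So $\kappa\ge s/(1+s-q)\ge1/2$, and $L\ge1$.
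\item If $q>1/2$ and $c>0$, our labeling forces $P_d>\alpha$, so $\phi_d=0$. By \eqref{eq:nb} it suffices to show
\[
f\{(s+q)(s+q+1)-2qf\}\le2s\max(2,s+1)
\]
for all $s\ge1/4$ and $q,f\in[0,1]$. The left side is convex in $q$, and the case $q=0$ is clear. At $q=1$ it equals $f(t-2f)$, where $t=(s+1)(s+2)$. If $t\ge4$, this is at most $t-2=s(s+3)$, which suffices. If $t<4$, then $s<3/5$ and it is at most $t^2/8$. Finally $t^2/8\le4s$ on $[1/4,3/5]$, by convexity and the endpoint values.
\end{itemize}

\emph{Case 3: $P\le\alpha$ and $ad>0$.} Now $\phi_0=1$, $s>1$, and \eqref{eq:key} is at least $X-\Phi$. This is nonnegative by Lemma \ref{lem:tail} unless $x$ is exceptional. For an exceptional table, $P=1/45$ and $P_b,P_c\ge3/45$. Hence $\phi_b,\phi_c\le1/16$ and $\Phi\le17/16<X$.

We have $\partial G=\partial G^\circ$ unless $a=1$ and $P_b<\alpha$, or the symmetric condition holds. Each such neighbor lowers $\partial G/\omega$ by at most $G_b/\omega\le\alpha(C+2)/\{(B+1)C\}\le3\alpha/2$. If $x_b$ is such a neighbor, \eqref{eq:edge} gives $D\ge39(B+1)C$. By \eqref{eq:algebra}, $s=2-(B+2)(C+2)/S>1.88$. Then $X\ge s(s+1)/2>2.7\ge\Phi+3\alpha$, which covers the loss.

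\emph{Case 4: $P\le\alpha$ and $ad=0$.} By symmetry let $a=0$. Using $G_a\ge0$, $G_d\ge G$ and \eqref{eq:edge},
\[
\partial G\ge\frac{\alpha}{BC}\Big(\frac d{C+1}-b\Big)\ge\frac{D-2BC}{(D+BC)(C+1)}\ge\frac{37}{40(C+1)} .
\]
Since $s<1$ and $m^+\le1$, we also have $\cA H\ge-\omega\varrho\ge-2/\{39(C+1)\}$. The sum is positive.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tail}}\label{sec:numerical}

Throughout, $A,D\ge2$. We use Altham's identity \cite{altham}: $P=\Prob(U\le V)$ for independent $U\sim\mathrm{Beta}(A,B)$ and $V\sim\mathrm{Beta}(C,D)$. This extends $P$ to real $D$, as a decreasing function. The relations $P^+=P-w$ and, for $bc=0$, $P=w$ are identities between rational functions of $D$. So \eqref{eq:gordon} also holds for real $D$. Note that $P$, $s$ and $X$ are unchanged by exchanging $A$ with $D$, or $B$ with $C$.

\emph{Step 1: bounds on $s$.} Since $AD=Ss+BC$,
\begin{equation}\label{eq:X2}
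X\ge2\iff Ss(s-1)\ge2BC+s(s+1),
\end{equation}
and the same equivalence holds with equalities. For $s>0$, \eqref{eq:expected} and the AM--GM inequality give $S\ge4\sqrt{(B+s)(C+s)}\ge4(s+1)$.

Suppose $s>0$ and $X\ge2$. Then $s>1$. By \eqref{eq:algebra}, $S(2-s)\le(B+2)(C+2)\le3BC+6$. So for $s<2$,
\[
\frac{2-s}{s(s-1)}\le\frac{3BC+6}{2BC+s(s+1)} .
\]
The left side is decreasing and the right side is at most $9/4$, so $s>5/4$. If $BC\ge4$, the right side is then at most $5/3$, so $s>1.31$.

It now suffices to take a nonexceptional table with $s\le0$ or $X<2$, and prove that $P>1/40$.

\emph{Step 2: $BC\le3$.} We may take $C=1$ and $A\le D$. If $s\le1$, then $ad\le2B+2$ by \eqref{eq:algebra}. If $s>1$, then \eqref{eq:X2} gives $S(s-1)<2B/s+s+1$. Since $S\ge4(s+1)$, this forces $s<2$, and so $S(s-1)<2B+2$. In both cases $ad\le4B+3$.

Here $P=\prod_{i=0}^{A-1}(B+i)/(B+D+i)$, which decreases in $A$ and $D$. The maximal nonexceptional pairs $(A,D)$ and their values of $P$ are as follows, and all values exceed $1/40$.
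\[
\begin{array}{c|lll}
B=1&(2,7):\ 1/36&(3,4):\ 1/35&\\
B=2&(2,12):\ 1/35&(3,6):\ 1/30&(4,4):\ 5/126\\
B=3&(2,16):\ 3/95&(3,8):\ 5/143&(4,6):\ 1/33
\end{array}
\]

\emph{Step 3: $BC\ge4$.} As $D\to\infty$, $s\to A$ and $X\to A+1\ge3$. We may therefore increase $D$ until $s>0$ and $X=2$, which only lowers $P$. Then $s>1.31$, and \eqref{eq:expected} and \eqref{eq:X2} give
\begin{equation}\label{eq:theta}
\vartheta=\frac{s-1}{s+1}\cdot\frac{(B+s)(C+s)}{BC+s}\ge\frac{s-1}{s+1}.
\end{equation}

Write $\Gamma(y)=\sqrt{2\pi}\,y^{y-1/2}e^{-y+r(y)}$, where $\frac1{12y}-\frac1{360y^3}<r(y)<\frac1{12y}$. The four margins are at least $3$, their reciprocals sum to at least $8/S$, and $S\ge8$. Hence
\[
r(O)+r(Z)+r(A+B)+r(C+D)-r(S)\ge\frac{0.58}{S}\ge\frac12\log\frac S{S-1}.
\]
Let $\ell_M=-\log(1-s/M)$ for $M=A,D$, and $\ell_M=\log(1+s/M)$ for $M=B,C$. Substituting Stirling's formula into \eqref{eq:h} and \eqref{eq:gordon}, and using $X=2$, gives
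\begin{multline*}
\log\frac1P\le\log\{(2+\vartheta)\sqrt\pi\}+\frac12\log\frac s{s+1}+\sum_{M=A,D}\Big(M\ell_M-s+\frac1{12M}\Big)\\+\sum_{M=B,C}\Big(s-(M-\tfrac12)\ell_M+\frac1{12M}\Big).
\end{multline*}

Put $\ell=\ell_A+\ell_D=-\log\vartheta$ and $\ell_0=\log\frac{s+1}{s-1}$. Then $\ell\le\ell_0\le2.009$ and $s\ell_0\le2.632$. For $M=A,D$ we have $1/M\le\ell_M/s$ and
\[
M\ell_M-s=s\Big(\frac{\ell_M}{1-e^{-\ell_M}}-1\Big)\le s\Big(\frac{\ell_M}2+\frac{\ell_M^2}{12}\Big).
\]
So the first sum is at most $(s/2+0.284)\ell$. By convexity on $[0,2.009]$, $\log(2+e^{-\ell})\le\log3-0.169\,\ell$. The total coefficient of $\ell$ is thus at most $s/2+1/8$. Substituting for $\ell$ from \eqref{eq:theta} yields
\[
\log(1/P)\le\log(3\sqrt\pi)+\Theta+K_B+K_C,
\]
where
\[
\Theta=\frac12\log\frac s{s+1}+\Big(\frac s2+\frac18\Big)\Big\{\ell_0+\log\Big(1+\frac s{BC}\Big)\Big\},\qquad K_M=s-\Big(M+\frac s2-\frac38\Big)\ell_M+\frac1{12M}.
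\]

For $M=B,C$, expanding $s=M(e^{\ell_M}-1)$ gives
\[
K_M\le\frac1{12M}+\max_{y\ge0}\Big\{\frac{3y}8-M\Big(\frac{y^3}{12}+\frac{y^4}{24}\Big)\Big\}.
\]
This bound decreases in $M$. For $M=1,2,4$ the maximizers are near $0.957$, $0.713$ and $0.527$, and the bound is below $0.335$, $0.228$ and $0.157$. Since $BC\ge4$, we get $K_B+K_C\le0.492$.

For $s\in[1.31,2]$, bound $\Theta$ by replacing $BC$ with $4$ and replacing its concave first term with the tangent at $s=3/2$. The resulting function is convex, and both of its endpoint values are below $1.51$.

For $s\ge2$, equality in \eqref{eq:X2} and $S\ge4(s+1)$ give $s/(BC)\le2/\{(s+1)(4s-5)\}$. Hence $(s/2+1/8)\log(1+s/(BC))\le1/4$. Also $(s/2+1/8)\ell_0\le\frac98\log3<1.24$. So again $\Theta\le1.51$.

Altogether $\log(1/P)\le1.671+1.51+0.492=3.673<\log40$. \qed

\end{document}
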